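\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title[Momentum for Kaczmarz and Douglas--Rachford methods]{Momentum for randomized Kaczmarz and Douglas--Rachford methods: A nuclear-norm rate and tuning-free acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much momentum can accelerate randomized row-action methods for a consistent linear system $Ax=b$. First, we show that a weighted average of logarithmically many heavy-ball momenta solves the system in $\|A\|_*/\smin(A)$ single-row steps, up to logarithmic factors, where $\|A\|_*$ is the nuclear norm. The method needs bounds on these two quantities, and either new sampling probabilities or a randomized Hadamard transform. Up to logarithms, this complexity is never worse than the bounds for the Nesterov-accelerated Kaczmarz method, and it can be better by a factor $\sqrt{\operatorname{rank}(A)}$. For every matrix of rank at least two, the rate is optimal within one logarithmic factor among all fixed sampling probabilities and all stationary linear momentum rules whose mean iteration keeps its rate on the whole spectral interval. Second, we give an adaptive method with three stored vectors and no parameters. For the symmetrized Douglas--Rachford step with volume or without-replacement sampling and $m$ rows of equal norm, it reaches relative squared error $\varepsilon$ in $O(\sqrt{m/\mu}\log(2/(\mu\varepsilon)))$ expected steps, where $1-\mu$ is the convergence factor previously proved for adaptive momentum.
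\end{abstract}

\maketitle

\section{Introduction}

Row-action methods solve a linear system $Ax=b$, $A\in\R^{m\times n}$, by reading one or two equations at a time. The randomized Kaczmarz (RK) method \cite{SV} projects onto a random hyperplane and reduces the error by a constant factor in $O(\|A\|_F^2/\smin^2)$ steps. The randomized Douglas--Rachford (RDR) method \cite{HSX} reflects through two random hyperplanes and averages. Both slow down when a few singular values dominate the others.

Guo, Xiang, Han and Xie \cite{GXHX} attack this difficulty from two sides. They choose the two hyperplanes without replacement or by volume sampling. Following \cite{ZHSX}, they also add heavy-ball momentum whose coefficients minimize the next error and need no tuning. Their method without momentum has a mean-square convergence factor $1-\mu$, where $\mu$ is the smallest nonzero eigenvalue of an explicit matrix. Their adaptive method, AmRDR, gains a further factor $1-\gamma_k$, but no positive lower bound on $\gamma_k$ is available. Two questions remain. How much can sampling and momentum achieve together? And can momentum without tuning provably accelerate?

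The benchmark is Nesterov acceleration \cite{LS,LW}. With tuned parameters it needs $O(\sqrt{\nu/\mu})$ steps per constant factor, where $\nu$ is a variance constant \cite{GHRS}; see \cite{JKKNS} for streaming least squares. Suitable sampling gives, up to logarithms, the bounds \cite{AQRY,AKKLNS}
\begin{equation}\label{known}
\frac{\sum_i\|a_i\|}{\smin}\qquad\text{and}\qquad
\frac{\sqrt{\operatorname{rank}(A)}\,\|A\|_F}{\smin},
\end{equation}
where $a_i^\top$ are the rows of $A$.

In this paper we show that the answer to the first question is governed by
\[
\frac{\|A\|_*}{\smin}=\frac{\sigma_1+\sigma_2+\cdots+\sigma_r}{\sigma_r},\qquad r=\operatorname{rank}(A).
\]
This number is at most each of the numbers in \eqref{known}, and it can be smaller by a factor of order $\sqrt r$. We attain it, up to logarithms, by running the momentum parameters $\frac12,\frac34,\frac78,\dots$ simultaneously (Theorem~\ref{thm:main} and Corollary~\ref{cor:nuclear}). Each step uses one independently sampled row, with no block solve or inner iteration. The sampling probabilities are a mixture of volume-sampling marginals. The same theorem covers Douglas--Rachford steps with both strategies of \cite{GXHX}.

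Theorem~\ref{thm:lower} is a converse that holds matrix by matrix. Whatever the fixed sampling probabilities, no stationary linear momentum rule improves this rate by more than a logarithmic factor, provided its mean iteration keeps the rate on all of $[\sigma_r^2,\sigma_1^2]$.

The first method needs two spectral bounds as input. For the second question we keep the error-minimizing principle of AmRDR and change its search directions. The resulting method has no parameters, stores three vectors and never increases the error. It reaches relative squared error $\varepsilon$ in $O(\sqrt{\nu/\mu}\log(2/(\mu\varepsilon)))$ expected steps (Theorem~\ref{thm:adaptive}). Along the way we show that volume sampling retains at least half of the one-step descent of RDR for every matrix. In \cite{GXHX} the two were compared only for orthonormal rows.

Several ingredients come from earlier work. Averaging heavy-ball momenta with geometrically spaced damping is the aggregated momentum of Lucas et al.\ \cite{LSZG}. The closest analysis is that of Yarotsky \cite{Y}, building on \cite{YV}. It shows that long memory improves the asymptotic loss exponent of stochastic gradient descent for power-law spectra, under a spectral model of the noise. Our bound is nonasymptotic and holds for every matrix with the actual sampling noise. Block projections \cite{DNRY} and recursive preconditioning \cite{DS} also give bounds in terms of averaged singular values. They solve or factor sketched subproblems, and we do not claim to improve their running times.

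The search space of the second method is that of Nemirovski's subspace method \cite{Nem,NZ}. Restarts for an unknown conditioning appear in \cite{ALK,FQ}, deterministic subspace methods without the strong convexity parameter are studied in \cite{KDG}, and \cite{DNRY} proposes to estimate the momentum parameter of block Kaczmarz at run time. Our theorem adapts to both $\mu$ and $\nu$ from the sampled steps alone, without evaluating a full residual.

Section 2 sets up the sampling schemes. Section 3 presents the multiscale method, its rate and the lower bound. Section 4 treats adaptive momentum, and Section 5 concludes. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notations}
Throughout, $Ax=b$ is consistent, $A$ has no zero row, $r=\operatorname{rank}(A)\ge2$, and arithmetic is exact. The nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r=\smin$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $\preceq$ for the semidefinite order. Given $x^0$, let
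\[
x_*=A^\dagger b+(I-A^\dagger A)x^0,\qquad e^k=x^k-x_*.
\]
All errors below lie in $\operatorname{Range}(A^\top)$. We regard $n\times n$ matrices as operators on this space, and take inverses and powers there. Constants in $O(\cdot)$ are absolute.

\subsection{Randomized Kaczmarz and Douglas--Rachford steps}
A \emph{sampling scheme} is a random positive semidefinite matrix $Z=A^\top BA$, taking finitely many values, such that $W=\E Z$ is positive definite. Its direction at $x$ is
\[
g=Z(x-x_*)=A^\top B(Ax-b),
\]
which can be computed without knowing $x_*$.

Put $P_i=a_ia_i^\top/\|a_i\|^2$ and $\pi_i=\|a_i\|^2/\|A\|_F^2$. The RK step is $x\mapsto x-g$, where $Z=P_i$ with probability $\pi_i$. Let $\mathcal R_i$ be the reflection through $\{x:\langle a_i,x\rangle=b_i\}$. We use the Douglas--Rachford step averaged over the two orders of the sampled pair (cf.\ \cite{BM}):
\begin{equation}\label{DR}
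\tfrac12x+\tfrac14\big(\mathcal R_j\mathcal R_i(x)+\mathcal R_i\mathcal R_j(x)\big)=x-Z_{ij}(x-x_*),\qquad Z_{ij}=(P_i-P_j)^2\preceq I.
\end{equation}
It reads the same two rows as the ordinary step. We consider three laws for the pair $(i,j)$:
\begin{itemize}
\item independent sampling \cite{HSX}, with probability $\pi_i\pi_j$;
\item Strategy I of \cite{GXHX} (without replacement), with probability $\pi_i\pi_j/(1-\pi_i)$ for $i\ne j$;
\item Strategy II of \cite{GXHX} (volume sampling), with probability proportional to $\|a_i\|^2\|a_j\|^2-\langle a_i,a_j\rangle^2$.
\end{itemize}

\subsection{Variance constants}
Let $\mu=\lambda_{\min}(W)$. For Strategies I and II, $1-\mu$ is the convergence factor in \cite[Theorem 3.2]{GXHX} with $\alpha=\frac12$. Let $\nu$ and $s$ be the least numbers such that
\begin{equation}\label{constants}
\E[ZW^{-1}Z]\preceq\nu W,\qquad \E[ZW^{-1/2}Z]\preceq sW.
\end{equation}
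The constant $\nu$ is the one used in Nesterov acceleration. Our main theorem replaces $\sqrt\nu$ by $s$.

\begin{prop}\label{prop:constants}
\textup{(a)} Every sampling scheme has $s^2\ge\lambda_{\max}(W)$. If $Z\preceq I$ almost surely, then $1\le\nu\le1/\mu$ and $s\le\sqrt\nu$.

\textup{(b)} Let $H=A^\top A/\|A\|_F^2$. For the step \eqref{DR}, independent sampling has mean $W_0=2(H-H^2)$, Strategy I has $W\succeq W_0$, and Strategy II has $W\succeq W_0/2$. In all three cases $\nu\le2/\min_i\pi_i$.
\end{prop}

The comparison for Strategy I is contained in \cite[Proposition 3.3]{GXHX}.

\section{Multiscale momentum and improved probabilities}

With a small stepsize $h$, an eigenvalue $\lambda$ of $W$ makes the heavy-ball iteration oscillate at frequency about $\sqrt{h\lambda}$. A single damping parameter must be small to suit the lowest frequency, so sampling noise accumulates at the higher ones. We instead damp each frequency in proportion to its size. For an integer $J\ge1$ define
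\[
\theta_j=2^{-j}\quad(1\le j\le J),\qquad w_j=\frac1{2J}\quad(j<J),\qquad w_J=\frac{J+1}{2J}.
\]
The weights $w_j$ sum to one.

\begin{algorithm}[ht]
\caption{Multiscale momentum}\label{alg:multi}
\begin{flushleft}
\textbf{Input:} a sampling scheme, $x^0$, an integer $J\ge1$ and $h>0$. Set $k=0$ and $v_1^0=\dots=v_J^0=0$.
\end{flushleft}
\begin{enumerate}
\item Draw $Z_k$ independently of the past and compute $g^k=Z_k(x^k-x_*)$.
\item For $j=1,\dots,J$, set $v_j^{k+1}=(1-\theta_j)v_j^k-hg^k$.
\item Set $x^{k+1}=x^k+\sum_{j}w_jv_j^{k+1}$, increase $k$, and repeat.
\end{enumerate}
\end{algorithm}

For one or two rows per step, an iteration costs $O(Jn)$ operations, and $J+1$ vectors are stored.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
For any sampling scheme, put $\kappa_*=s/\sqrt\mu\ge1$. If
\begin{equation}\label{param}
\frac{2^{-J}}{\sqrt\mu}\le\sqrt h\le\frac1{1000Js},
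\end{equation}
then Algorithm~\ref{alg:multi} satisfies, for every $x^0$ and $k$,
\[
\E\|x^k-x_*\|^2\le2\kappa_*\Big(1-\frac{2^{-J}}{300}\Big)^k\|x^0-x_*\|^2.
\]
In particular, let $J$ be the least positive integer with $2^J\ge1000J\kappa_*$, and let $h=(1000Js)^{-2}$. Then $J=O(\log(2\kappa_*))$, and the relative mean-square error is at most $\varepsilon\in(0,1)$ after
\[
O\big(\kappa_*\log(2\kappa_*)\log(2\kappa_*/\varepsilon)\big)
\]
iterations. These statements remain true when $s$ is replaced by an upper bound and $\mu$ by a positive lower bound.
\end{theorem}

When $Z\preceq I$, Proposition~\ref{prop:constants} gives $\kappa_*\le\sqrt{\nu/\mu}$. Thus the bound never exceeds the Nesterov bound by more than logarithmic factors.

\subsection{Improved probabilities}
The constant $s$ tells us how to sample. Define the scores
\[
\tau_i=a_i^\top(A^\top A)^{-1/2}a_i=\big[(AA^\top)^{1/2}\big]_{ii},\qquad\sum_i\tau_i=\|A\|_*,
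\]
and the single-row scheme
\[
\boxed{\ \textbf{Strategy III:}\quad Z=\frac{a_ia_i^\top}{p_i}\ \text{ with probability }\ p_i=\frac{\tau_i}{\|A\|_*}.\ }
\]
These scores combine volume sampling at all scales. Draw a subset $\mathcal S$ of rows with probability proportional to $\det(A_{\mathcal S}A_{\mathcal S}^\top/t)$. It contains $i$ with probability $\ell_i(t)=[AA^\top(AA^\top+tI)^{-1}]_{ii}$, and $\tau_i=\frac1\pi\int_0^\infty\ell_i(t)t^{-1/2}\,dt$.

\begin{cor}\label{cor:nuclear}
Theorem~\ref{thm:main} applies with the following values of $\kappa_*$.

\textup{(a)} For Strategy III, $\kappa_*=\|A\|_*/\smin$.

\textup{(b)} Pad the system with zero rows until their number $m'<2m$ is a power of two. Multiply it by independent random signs and then by the orthogonal Hadamard matrix \cite{AC}, at cost $O(mn\log m)$. Take $Z=m'\tilde a_i\tilde a_i^\top$ for a uniformly chosen transformed row $\tilde a_i$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over the signs,
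\[
\kappa_*\le2\ln(4m/\delta)\,\|A\|_*/\smin.
\]

\textup{(c)} Suppose the rows have equal norms and $\sigma_1^2\le\|A\|_F^2/2$. For the Douglas--Rachford step \eqref{DR} with any of the three pair laws, $\kappa_*\le128\,m\max_i\tau_i/\smin$.
\end{cor}

Part (b) avoids computing the scores. In part (c), $m\max_i\tau_i$ is of order $\|A\|_*$ when the scores are comparable.

For example, let $A=U\operatorname{diag}(\frac12,\frac13,\dots,\frac1{n+1})$, where $U$ is an orthogonal Hadamard matrix of order $n\ge8$. Its row norms are equal, and so are its scores. Apart from the factor $\log(n/\varepsilon)$, the guarantees for RK and for the methods of \cite{GXHX} are of order $n^2$. Both bounds in \eqref{known} are of order $n^{3/2}$. Parts (a) and (c) give $n\log^2n$.

\begin{remark}
For a positive definite system $My=b$, take $A=M^{1/2}$ and $x=M^{1/2}y$. Algorithm~\ref{alg:multi} with Strategy III becomes a coordinate method that reads one row of $M$ per step. It has $\kappa_*=\tr(M^{1/2})/\sqrt{\lambda_{\min}(M)}$, in place of the constant $\sum_i\sqrt{M_{ii}}/\sqrt{\lambda_{\min}(M)}$ of accelerated coordinate descent \cite{AQRY}.
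\end{remark}

\subsection{Optimality}
Fix any positive probabilities $p_i$, draw the indices $i_k$ independently, and put $g^k=p_{i_k}^{-1}(\langle a_{i_k},x^k\rangle-b_{i_k})a_{i_k}$. A \emph{stationary linear rule} is an iteration
\begin{equation}\label{rule}
x^k=x^0-\sum_{t=1}^kc_tg^{k-t},
\end{equation}
where $C(z)=\sum_{t\ge1}c_tz^t$ is a real rational function. This allows any finite number of momentum vectors with constant coefficients. Algorithm~\ref{alg:multi} has
\[
C(z)=\frac{hz}{1-z}\sum_j\frac{w_j}{1-(1-\theta_j)z}.
\]
The mean error of \eqref{rule} is $\E e^k=\phi_k(A^\top A)e^0$, where
\begin{equation}\label{mean}
\sum_{k\ge0}\phi_k(\lambda)z^k=\frac1{(1-z)(1+\lambda C(z))}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1)$. Suppose that a stationary linear rule satisfies
\begin{enumerate}
\item[(i)] $\limsup_k(\E\|x^k-x_*\|^2)^{1/(2k)}\le\rho$ for every $x^0$;
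\item[(ii)] $\limsup_k|\phi_k(\lambda)|^{1/k}\le\rho$ for every $\lambda\in[\sigma_r^2,\sigma_1^2]$.
\end{enumerate}
Then
\[
1-\rho\le522\,\frac{\smin}{\|A\|_*}.
\]
\end{theorem}

At the eigenvalues of $A^\top A$, condition (ii) follows from (i). Its role is to exclude rules tailored to gaps in the spectrum. Algorithm~\ref{alg:multi} with Strategy III satisfies both conditions with $\rho^2=1-2^{-J}/300$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:lyap}. For the choice of $J$ in Theorem~\ref{thm:main}, its rate is therefore optimal in this class within a factor $O(\log(\|A\|_*/\smin))$, for every $A$.

\section{Acceleration by adaptive momentum}

We now assume $Z\preceq I$, as holds for RK and for \eqref{DR}. AmRDR minimizes the error over the sampled direction and the previous step. We replace the previous step by two directions with longer memory: a weighted sum $q$ of past directions, and the displacement since the last restart.

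\begin{algorithm}[ht]
\caption{Tuning-free accelerated momentum}\label{alg:adaptive}
\begin{flushleft}
\textbf{Input:} a sampling scheme with $Z\preceq I$, and $x^0$. Set $y^0=x^0$, $N=1$, $t=0$.
\end{flushleft}
\begin{enumerate}
\item Set $x=y^t$ and $q=0$. For $k=1,\dots,N$, perform one step:
\begin{itemize}
\item draw $Z$ independently and compute $g=Z(x-x_*)$;
\item replace $x$ by the point of $x+\operatorname{Span}\{g,q,x-y^t\}$ nearest to $x_*$;
\item replace $q$ by $q+kg$.
\end{itemize}
\item Increase $t$ by one and set $y^t=x$.
\item If $\|y^t-y^{t-1}\|^2>2^{1-t}\|y^1-y^0\|^2$, double $N$, set $y^0=y^t$, and set $t=0$. In either case return to (1).
\end{enumerate}
\end{algorithm}

As in \cite{GXHX,ZHSX}, the projection does not require $x_*$. Indeed, $\langle g,x_*\rangle=\langle B(Ax-b),b\rangle$ is known. The vectors $q$ and $x-y^t$ are combinations of earlier directions, so their inner products with $x_*$ can be updated along with them. The projection is then found from a consistent $3\times3$ Gram system. For one or two rows, a step costs $O(n)$ operations. Only $x$, $q$, $y^t$ and a few scalars are carried from step to step.

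\subsection{Convergence analysis}

\begin{theorem}\label{thm:adaptive}
Suppose that $Z\preceq I$ almost surely. Then $\|x-x_*\|$ never increases in Algorithm~\ref{alg:adaptive}. For $\varepsilon\in(0,1)$, the number $T_\varepsilon$ of steps until $\|x-x_*\|^2\le\varepsilon\|x^0-x_*\|^2$ satisfies
\[
\E T_\varepsilon\le60\sqrt{\frac\nu\mu}\,\log_2\frac{16}{\mu\varepsilon}.
\]
If the rows have equal norms and the step is \eqref{DR} with any of the three pair laws, then $\sqrt{\nu/\mu}\le\min\{\sqrt{2m/\mu},\,1/\mu\}$.
\end{theorem}

\section{Concluding Remarks}

Within the class of Theorem~\ref{thm:lower}, the best rate that fixed sampling probabilities and momentum can give is $\smin/\|A\|_*$, up to one logarithmic factor. The error-minimizing principle of AmRDR, with two different memory directions and restarts, reaches the Nesterov rate with no tuning.

The constants are not optimized, and we make no claim about performance in floating-point arithmetic or about acceleration of the unmodified AmRDR iteration. It remains open whether the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:lower} can be closed, and whether a tuning-free method with a bounded number of vectors can attain the nuclear-norm rate.

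\begin{thebibliography}{99}\small
\bibitem{AKKLNS} N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. In \emph{ALT}, 2020.
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{ALK} T. Alamo, D. Limon, and P. Krupa. Restart FISTA with global linear convergence. In \emph{European Control Conference}, 2019.
\bibitem{AQRY} Z. Allen-Zhu, Z. Qu, P. Richt\'arik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In \emph{ICML}, 2016.
\bibitem{BM} H. H. Bauschke and W. M. Moursi. On the order of the operators in the Douglas--Rachford algorithm. \emph{Optim. Lett.}, 10, 2016.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
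\bibitem{DS} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.
\bibitem{FQ} O. Fercoq and Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. \emph{Comput. Optim. Appl.}, 75, 2020.
\bibitem{GHRS} R. M. Gower, F. Hanzely, P. Richt\'arik, and S. U. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. In \emph{NeurIPS}, 2018.
\bibitem{GXHX} L. Guo, R. Xiang, D. Han, and J. Xie. Enhanced randomized Douglas--Rachford method for linear systems: Improved probabilities and adaptive momentum. arXiv:2506.10261, 2025.
\bibitem{HSX} D. Han, Y. Su, and J. Xie. Randomized Douglas--Rachford methods for linear systems: Improved accuracy and efficiency. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{JKKNS} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018.
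\bibitem{Kahan} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 48, 1975.
\bibitem{KDG} I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{LS} Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013.
\bibitem{LW} J. Liu and S. J. Wright. An accelerated randomized Kaczmarz algorithm. \emph{Math. Comp.}, 85, 2016.
\bibitem{LSZG} J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. In \emph{ICLR}, 2019.
\bibitem{NZ} G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
\bibitem{Nem} A. Nemirovski. Orth-method for smooth convex optimization (in Russian). \emph{Izv. Akad. Nauk SSSR Tekhn. Kibernet.}, 1982.
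\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica}, 155, 2023.
\bibitem{Y} D. Yarotsky. Corner gradient descent. Preprint, 2025.
\bibitem{YV} D. Yarotsky and M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. In \emph{ICLR}, 2025.
\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.
\end{thebibliography}

\section{Appendix. Proof of the main results}

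\subsection{Omitted proofs in Section 2}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
(a) For $G\succeq0$ we have $\E[ZGZ]\succeq WGW$. The choices $G=W^{-1/2}$ and $G=W^{-1}$ give $s^2\ge\lambda_{\max}(W)$ and $\nu\ge1$. If $Z\preceq I$, then $\E Z^2\preceq W$, so $\nu\le1/\mu$. The inequality $W^{-1/2}\preceq\frac12(\sqrt\nu I+W^{-1}/\sqrt\nu)$ then gives $s\le\sqrt\nu$.

(b) Let $\E_0$ denote expectation over independent $i,j$ with law $\pi$. The matrices $U_i=P_i-H$ have mean zero, so $W_0=2\E_0U_i^2=2(H-H^2)$. This is positive definite because $\tr H=1$ and $r\ge2$. Strategy I gives each pair with $i\ne j$ probability at least $\pi_i\pi_j$, and $Z_{ii}=0$. Hence $W\succeq W_0$.

Strategy II has density proportional to $\|P_i-P_j\|_F^2=\|U_i-U_j\|_F^2$ with respect to independent sampling. Fix $e$ and put $y_i=U_ie$, so that $e^\top Z_{ij}e=\|y_i-y_j\|^2$. Expanding and using the zero means,
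\begin{align*}
\E_0\big[\|U_i-U_j\|_F^2\|y_i-y_j\|^2\big]
={}&2\E_0\big[\|U_i\|_F^2\|y_i\|^2\big]+4\big\|\E_0[U_i\otimes y_i]\big\|_F^2\\
&+2\,\E_0\|U_i\|_F^2\;\E_0\|y_i\|^2.
\end{align*}
The last term equals $\frac12\E_0\|U_i-U_j\|_F^2\cdot e^\top W_0e$, and the others are nonnegative. Thus $W\succeq W_0/2$.

Finally, put $c=2/\min_l\pi_l$. For $i\ne j$ we have $Z_{ij}\preceq2U_i^2+2U_j^2\preceq cW_0/2\preceq cW$. Hence $ZW^{-1}Z\preceq cZ$, and $\nu\le c$.
\end{proof}

\subsection{Omitted proofs in Section 3}

The following lemma treats one eigenvalue. The first term on the right of \eqref{lyap} gives the rate. The second grows with the frequency and will absorb the sampling noise.

\begin{lemma}\label{lem:lyap}
Let $\theta_J\le\omega\le1/8$. On the real variables $(e,v_1,\dots,v_J)$ consider the map
\[
v_j^+=(1-\theta_j)v_j-\omega^2e,\qquad e^+=e+\sum_jw_jv_j^+,
\]
and put $Q=\omega^2e^2+\sum_jw_jv_j^2$. There is a quadratic form $L$ such that $\frac12Q\le L\le\frac{13}{12}Q$, $L=Q$ when all $v_j=0$, and
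\begin{equation}\label{lyap}
L^+-L\le-\frac{\theta_J}{300}L-\frac{\omega^3}{896J}e^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta$ for the change of a quantity in one step, and set
\[
V=\sum_jw_jv_j,\qquad u=\omega|e|,\qquad y_j=v_j+v_j^+,\qquad D=\sum_jw_j\theta_jy_j^2.
\]
Since $(2-\theta_j)v_j=y_j+\omega^2e$ and $(2-\theta_j)v_j^+=(1-\theta_j)y_j-\omega^2e$, we have
\begin{equation}\label{vy}
|v_j|,\ |v_j^+|\le|y_j|+\omega u.
\end{equation}
Direct substitution also gives
\begin{equation}\label{cross}
\Delta(ev_j)=V^+v_j^+-\theta_jev_j-u^2.
\end{equation}

\emph{Step 1: the energy.} Let $E=\sum_jw_j(1-\theta_j/2)v_j^2+\omega^2e(e-V)$. Its last term changes by $\omega^2e(V^++V)=\omega^2e\sum_jw_jy_j$. Moreover, $(1-\theta_j/2)(v_j^+-v_j)=-\theta_jy_j/2-\omega^2e$. Multiplying this by $w_jy_j$ and summing yields
\begin{equation}\label{energy}
\Delta E=-D/2.
\end{equation}

\emph{Step 2: damping at frequency $\omega$.} Choose $i\le J$ with $\omega/2<\theta_i\le\omega$, and put
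\[
S=\sum_{j\ge i}w_jv_j,\qquad\chi=e(2v_i-S),\qquad\zeta=2\sqrt{JD/\omega}+\omega u.
\]
We have $w_i\theta_i\ge\omega/(4J)$. Also $\theta_j>\omega$ for $j<i$, and $\theta_j\le\omega$ for $j\ge i$. By \eqref{vy} and the Cauchy--Schwarz inequality, these three facts give, respectively,
\[
|v_i|,\ |v_i^+|\le\zeta,\qquad|V^+-S^+|\le\zeta,\qquad\Big|\sum_{j\ge i}w_j\theta_jv_j\Big|\le\omega\zeta.
\]
By \eqref{cross},
\[
\Delta\chi=V^+(2v_i^+-S^+)-2\theta_iev_i+e\sum_{j\ge i}w_j\theta_jv_j-\Big(2-\sum_{j\ge i}w_j\Big)u^2.
\]
The first product is at most $(V^+-S^++2v_i^+)^2/4\le9\zeta^2/4$. Therefore
\begin{equation}\label{chi}
\Delta\chi\le\tfrac94\zeta^2+3u\zeta-u^2\le7\zeta^2-\tfrac12u^2\le\frac{56JD}{\omega}-\frac{u^2}4.
\end{equation}
The last step uses $\zeta^2\le8JD/\omega+2\omega^2u^2$ and $\omega\le1/8$.

\emph{Step 3: uniform decay.} Put $\bar v=(\sum_jw_jv_j^2)^{1/2}$ and $\eta=2\sqrt{D/\theta_J}+\omega u$. Since $w_J\ge\frac12$ and $\theta_j\ge\theta_J$, \eqref{vy} shows that $|V^+|$, $|v_J|$, $|v_J^+|$ and $\bar v$ are all at most $\eta$. Using \eqref{cross} and $\theta_J|e|\le u$, we get
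\begin{equation}\label{slow}
\Delta(ev_J)\le\eta^2+u\eta-u^2\le2\eta^2-\frac Q2\le\frac{16D}{\theta_J}-\frac Q4.
\end{equation}

\emph{Step 4: the combination.} Define
\[
L=E+\frac{\omega}{224J}\chi+\frac{\theta_J}{64}ev_J.
\]
We have $u\bar v\le Q/2$, $|V|,|S|\le\bar v$, $|v_i|\le\sqrt{2J}\,\bar v$ and $|v_J|\le\sqrt2\,\bar v$. Hence
\[
|\omega^2eV|+\frac{\omega|\chi|}{224J}+\frac{\theta_J|ev_J|}{64}\le\Big(\frac1{16}+\frac1{112}+\frac1{90}\Big)Q\le\frac Q{12}.
\]
The remaining part of $L$ lies between $3Q/4$ and $Q$, which proves the bounds on $L$. In the weighted sum of \eqref{energy}, \eqref{chi} and \eqref{slow}, the terms in $D$ cancel, leaving
\[
\Delta L\le-\frac{\omega u^2}{896J}-\frac{\theta_J}{256}Q.
\]
Since $Q\ge\frac{12}{13}L$, this implies \eqref{lyap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g^k=We^k+\xi^k$, and let $\E_k$ denote expectation given $Z_0,\dots,Z_{k-1}$. Then $\E_k\xi^k=0$, and \eqref{constants} gives
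\[
\E_k\|\xi^k\|_{W^{-1/2}}^2\le\E_k\|g^k\|_{W^{-1/2}}^2\le s\|e^k\|_W^2.
\]
Work in an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_l$, and put $\omega_l=\sqrt{h\lambda_l}$. By \eqref{param} and Proposition~\ref{prop:constants}(a), $\theta_J\le\omega_l\le1/8$.

In coordinate $l$, an iteration applies the map of Lemma~\ref{lem:lyap} with $\omega=\omega_l$, and then subtracts $h\xi_l^k$ from all $J+1$ variables. Let $L_l$ be the corresponding quadratic form. The perturbation has conditional mean zero, so it adds at most
\[
\tfrac{13}{12}(1+\omega_l^2)h^2\,\E_k(\xi_l^k)^2\le1.11h^2\,\E_k(\xi_l^k)^2
\]
to the conditional mean of $L_l$. Let $\mathcal L_k$ be the value of $\sum_l\lambda_l^{-1/2}L_l$ at time $k$. Since $\lambda_l^{-1/2}\omega_l^3=h^{3/2}\lambda_l$,
\[
\E_k\mathcal L_{k+1}\le\Big(1-\frac{\theta_J}{300}\Big)\mathcal L_k-h^{3/2}\Big(\frac1{896J}-1.11\sqrt h\,s\Big)\|e^k\|_W^2.
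\]
The last bracket is nonnegative by \eqref{param}. Also $\mathcal L_0=h\|e^0\|_{W^{1/2}}^2\le hs\|e^0\|^2$ and $\mathcal L_k\ge\frac12h\sqrt\mu\,\|e^k\|^2$. This proves the error bound.

The stated $J$ and $h$ satisfy \eqref{param}. Minimality of $J$ gives $2^J<2000J\kappa_*$, and the bounds on $J$ and on the number of iterations follow. The argument used $s$ only as an upper bound and $\mu$ only as a lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nuclear}]
If $Z=a_ia_i^\top/p_i$ with probability $p_i$, then $W=A^\top A$ and
\begin{equation}\label{rowvar}
\E[ZW^{-1/2}Z]=\sum_i\frac{\tau_i}{p_i}a_ia_i^\top.
\end{equation}
For Strategy III this equals $\|A\|_*W$, which proves (a).

(b) The transformation preserves $A^\top A$ and the solution set. Put $y_l=(A^\top A)^{-1/4}a_l$, so that $\sum_l\|y_l\|^2=\|A\|_*$. For each $i$, the new score satisfies $m'\tilde\tau_i=\|\sum_l\epsilon_ly_l\|^2$ with independent uniform signs $\epsilon_l$. Hoeffding's inequality in Hilbert space \cite{Pin} states that this exceeds $t\sum_l\|y_l\|^2$ with probability at most $2e^{-t/2}$. Take $t=2\ln(4m/\delta)$, apply a union bound, and use \eqref{rowvar}.

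(c) Scale $A$ to have unit rows. Then $H=A^\top A/m\preceq I/2$, so $W\succeq H/2$ by Proposition~\ref{prop:constants}. Hence $\mu\ge\smin^2/(2m)$. Operator monotonicity of the square root gives $\|a_i\|^2_{W^{-1/2}}\le\sqrt{2m}\,\tau_i$.

With $d_i=\langle a_i,e\rangle$ and $c=\langle a_i,a_j\rangle$, we have $Z_{ij}e=(d_i-cd_j)a_i+(d_j-cd_i)a_j$. Thus
\[
\|Z_{ij}e\|_{W^{-1/2}}^2\le8(d_i^2+d_j^2)\sqrt{2m}\,\max_l\tau_l.
\]
Each ordered pair has probability at most $2/m^2$. For Strategy II this follows from $1-\tr H^2\ge\frac12$. Therefore $\E(d_i^2+d_j^2)\le4\|e\|_H^2\le8\|e\|_W^2$, and $s\le64\sqrt{2m}\max_l\tau_l$.
\end{proof}

For the lower bound we use Kahan's theorem \cite{Kahan}: if $G$ is Hermitian and $N$ is arbitrary, then the eigenvalues of $G$ and $G+N$ can be matched so that the sum of their squared distances is at most $2\|N\|_F^2$. The slit mapping in Step 3 is familiar from deterministic gain-margin arguments \cite{UPS}.

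\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $W=A^\top A$, $\lambda_j=\sigma_j^2$ and $\Psi=1/C$; note that $C\not\equiv0$ by (ii). By (ii) and \eqref{mean}, for each $\lambda\in[\lambda_r,\lambda_1]$ the function $\Psi/(\Psi+\lambda)$ is analytic in $|z|<1/\rho$ and vanishes at $1$. Consequently,
\begin{equation}\label{omit}
\Psi(0)=\infty,\qquad\Psi(1)=0,\qquad\Psi(z)\notin[-\lambda_1,-\lambda_r]\quad\text{for }|z|<1/\rho.
\end{equation}
So $T(z)=W(\Psi(z)I+W)^{-1}=\sum_{t\ge1}T_tz^t$ is analytic in this disc, and $T(1)=I$. Fix $1<R<1/\rho$ and put $q=(R-1)/(R+1)$. Integrals and measures $|\cdot|$ of sets refer to normalized arc length on $|z|=R$.

\emph{Step 1: a consequence of mean-square convergence.} Put $u_i=W^{-1/2}a_i$, so that $\sum_iu_iu_i^\top=I$. Let
\[
y^k=W^{1/2}e^k,\qquad\eta^k=p_{i_k}^{-1}\langle u_{i_k},y^k\rangle u_{i_k}-y^k.
\]
The $\eta^k$ are martingale differences, and solving \eqref{rule} gives
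\[
y^k=\phi_k(W)y^0-\sum_{t=1}^kT_t\eta^{k-t}.
\]
Choose $y^0$ uniformly from an orthonormal basis. By (i), the matrix $X=\sum_kR^{2k}\E[y^k(y^k)^\top]$ is finite, and it is positive definite. Define
\[
d_i=\frac{u_i^\top Xu_i}{p_i},\qquad Y=\sum_id_iu_iu_i^\top.
\]
Then $\sum_kR^{2k}\E[\eta^k(\eta^k)^\top]=Y-X$. Orthogonality of martingale differences and Parseval's identity give
\begin{equation}\label{cov}
X\succeq\sum_{t\ge1}R^{2t}T_t(Y-X)T_t=\int T(Y-X)T^*.
\end{equation}
Operator convexity of the inverse gives $Y^{-1}\preceq\sum_id_i^{-1}u_iu_i^\top$, and so $\tr(Y^{-1}X)\le\sum_ip_i=1$. Thus the eigenvalues $\alpha_1\ge\dots\ge\alpha_r>0$ of $Y^{-1/2}XY^{-1/2}$ have sum at most one.

Write $M(z)=Y^{-1/2}T(z)Y^{1/2}$ in a corresponding orthonormal eigenbasis. Multiplying \eqref{cov} by $Y^{-1/2}$ on both sides and taking diagonal entries, we obtain
\[
\sum_l(1-\alpha_l)\int|M_{il}|^2\le\alpha_i\qquad(1\le i\le r).
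\]
Every $1-\alpha_l$ is at least $\sum_{i\ge2}\alpha_i$, so $\sum_{i\ge2}\sum_l\int|M_{il}|^2\le1$. For $l\ge2$ we have $1-\alpha_l\ge\alpha_1$, so $\sum_{l\ge2}\int|M_{1l}|^2\le1$. Let $N(z)$ be $M(z)$ with its $(1,1)$ entry set to zero. We have shown that
\begin{equation}\label{Nbound}
\int\|N\|_F^2\le2.
\end{equation}

\emph{Step 2: two counting bounds.} We have $N(0)=0$ and $\|N(1)\|_F^2=r-1$. The Cauchy--Schwarz inequality for the Taylor series of $N$, with \eqref{Nbound}, gives
\begin{equation}\label{rank}
r-1\le\frac2{R^2-1}\le\frac1{2q}.
\end{equation}
Next let $\Omega_j=\{z:|z|=R,\ |\Psi(z)|\le\lambda_j\}$. These sets decrease with $j$. The eigenvalues of $M(z)$ are $\lambda_j/(\Psi(z)+\lambda_j)$, and the $j$-th has modulus at least $\frac12$ on $\Omega_j$.

After multiplication by a unimodular scalar, $M(z)-N(z)$ is Hermitian of rank at most one. By Kahan's theorem, the squared moduli of all but one of the eigenvalues of $M(z)$ sum to at most $2\|N(z)\|_F^2$. Therefore $\#\{j\ge2:z\in\Omega_j\}\le8\|N(z)\|_F^2$, and
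\begin{equation}\label{count}
\sum_{j\ge2}|\Omega_j|\le16.
\end{equation}

\emph{Step 3: the sets $\Omega_j$ are large.} By \eqref{omit}, the principal square root
\[
F=\Big(\frac{\Psi+\lambda_r}{\Psi+\lambda_1}\Big)^{1/2}
\]
is analytic with positive real part in $|z|<1/\rho$. It satisfies $F(0)=1$ and $F(1)=\sigma_r/\sigma_1$. Harnack's inequality gives
\begin{equation}\label{harnack}
\sigma_1/\sigma_r\le1/q.
\end{equation}
Suppose $\sigma_j\ge8\sigma_r$, and put $t=\sigma_j/(2\sigma_1)$. Where $|F|<t$, we have
\[
|\Psi+\lambda_r|\le t^2|\Psi+\lambda_1|\le\tfrac14|\Psi+\lambda_r|+\tfrac14\lambda_j,
\]
and hence $|\Psi|\le\lambda_j$. So $|F|\ge t$ on the part of the circle outside $\Omega_j$. The harmonic function $\operatorname{Re}(F/(F+t))$ is nonnegative, and it is at least $\frac12$ where $|F|\ge t$. Thus the complement of $\Omega_j$ has harmonic measure at most $2F(1)/t=4\sigma_r/\sigma_j\le\frac12$, as seen from $z=1$.

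The Poisson kernel at $1$ decreases with $|\arg z|$. For a given length $|\Omega_j|$, the harmonic measure of the complement is therefore least when $\Omega_j$ is an arc centered at $R$. Integrating the kernel in that case gives
\[
\frac2\pi\arctan\Big(q\cot\frac{\pi|\Omega_j|}2\Big)\le\frac{4\sigma_r}{\sigma_j}.
\]
Since $\tan(\pi x/2)\le2x$ on $[0,\frac12]$, we get $\tan(\pi|\Omega_j|/2)\ge q\sigma_j/(8\sigma_r)$. The right side is at most $\frac18$ by \eqref{harnack}. The same elementary inequality now gives $|\Omega_j|\ge q\sigma_j/(16\sigma_r)$.

\emph{Step 4: summation.} Use \eqref{harnack} for $j=1$, \eqref{count} for the $j\ge2$ with $\sigma_j\ge8\sigma_r$, and \eqref{rank} for the remaining indices. This gives
\[
\frac{\|A\|_*}{\sigma_r}\le\frac1q+\frac{256}q+8(r-1)\le\frac{261}q.
\]
As $R\uparrow1/\rho$, we have $q\to(1-\rho)/(1+\rho)\ge(1-\rho)/2$, and the theorem follows.
\end{proof}

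\subsection{Omitted proofs in Section 4}

Call one execution of line (1) of Algorithm~\ref{alg:adaptive} an \emph{epoch}. The search space of each step contains $x-g$. Since $Z^2\preceq Z$, a step from error $e$ to error $e^+$ satisfies
\begin{equation}\label{descent}
\|e^+\|^2\le\|e-Ze\|^2\le\|e\|^2-e^\top Ze.
\end{equation}

\begin{lemma}\label{lem:epoch}
Let $e^0,\dots,e^N$ be the errors in an epoch, with $e^0$ fixed. Then
\[
\|e^N-e^0\|^2=\|e^0\|^2-\|e^N\|^2,\qquad\E\|e^N\|^2\le\frac{4\nu}{\mu N^2}\|e^0\|^2.
\]
\end{lemma}

\begin{proof}
Let $g^k$ be the direction drawn at $e^k$, and let $q^k=\sum_{i<k}(i+1)g^i$. Each projection leaves the error orthogonal to its search directions. Hence $\langle e^k,q^k\rangle=0$ and $\langle e^k,e^k-e^0\rangle=0$. The second identity gives the first claim.

Put $f_k=\E\|e^k\|^2$ and $\Sigma=\sum_{k<N}(k+1)f_k$. The conditional mean of $W^{-1}g^k$ is $e^k$. The two orthogonality relations therefore give
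\[
\E\langle q^N,W^{-1}e^0\rangle=\Sigma,\qquad
\E\|q^N\|_{W^{-1}}^2=\sum_{k<N}(k+1)^2\,\E\|g^k\|_{W^{-1}}^2.
\]
By \eqref{constants} and \eqref{descent}, the last sum is at most
\[
\nu\sum_{k<N}(k+1)^2(f_k-f_{k+1})\le\nu\sum_{k<N}(2k+1)f_k\le2\nu\Sigma.
\]
The Cauchy--Schwarz inequality yields $\Sigma^2\le2\nu\Sigma\|e^0\|_{W^{-1}}^2$, so $\Sigma\le2\nu\|e^0\|^2/\mu$. Finally $\Sigma\ge N^2f_N/2$, because $f_k$ is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:small}
For $e\ne0$, the event $\mathcal A=\{e^\top Ze\ge\frac14\|e\|_W^2\}$ has probability at least $1/(2\nu)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{constants},
\[
\tfrac34\|e\|_W^2\le\E\big[e^\top Ze\,\mathbf1_{\mathcal A}\big]\le\|e\|_W\,\E\big[\|Ze\|_{W^{-1}}\mathbf1_{\mathcal A}\big]\le\sqrt{\nu\,\mathbb P(\mathcal A)}\,\|e\|_W^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
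Monotonicity is \eqref{descent}. We may assume $\|x^0-x_*\|=1$. Put
\[
\kappa=\sqrt{\nu/\mu},\qquad\ell=\lceil\log_2(4/(\mu\varepsilon))\rceil.
\]
Proposition~\ref{prop:constants} gives $1\le\nu\le\kappa\le1/\mu$.

A \emph{phase} consists of the epochs with one value of $N$. Within a phase, put $F_t=\|y^t-x_*\|^2$ and $\delta_t=F_{t-1}-F_t$. By Lemma~\ref{lem:epoch}, the phase ends at the first $t$ with $\delta_t>2^{1-t}\delta_1$. We count only steps up to time $T_\varepsilon$, and condition on the start of each phase.

\emph{Phases with $N<9\kappa$.} Before time $T_\varepsilon$, the squared error exceeds $\varepsilon$. By Lemma~\ref{lem:small} and \eqref{descent}, each step then has conditional probability at least $1/(2\nu)$ of reducing it by more than $\mu\varepsilon/4\ge2^{-\ell}$. Since $\delta_1\le1$, such a step in an epoch $t\ge\ell+1$ makes that epoch the last of the phase. The phase therefore contributes at most $(\ell+1)N+2\nu$ steps in expectation.

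There are at most $\log_2(18\kappa)\le\ell+3$ such phases, and their values of $N$ sum to less than $18\kappa$. Their total expected contribution is at most $24\kappa(\ell+1)$.

\emph{Phases with $N\ge9\kappa$.} For the analysis, continue the epochs of the phase indefinitely. Lemma~\ref{lem:epoch} gives $\E F_t\le20^{-t}F_0$. The expected number of epochs that start before $T_\varepsilon$ is therefore at most
\[
\sum_{t\ge0}\min\{1,20^{-t}/\varepsilon\}\le\ell+1.
\]
Suppose that $F_t\le2^{-t-1}F_0$ for all $t\ge1$. Then $\delta_1\ge F_0/2$, and $\delta_t\le F_{t-1}\le2^{1-t}\delta_1$ for all $t\ge2$, so the phase never ends. By Markov's inequality, the phase ends with probability at most $\sum_{t\ge1}2^{t+1}20^{-t}<\frac14$.

The first of these phases has $N<18\kappa$. Together they contribute in expectation at most
\[
\sum_{i\ge0}4^{-i}\,2^i\cdot18\kappa(\ell+1)=36\kappa(\ell+1).
\]
Hence $\E T_\varepsilon\le60\kappa(\ell+1)\le60\kappa\log_2(16/(\mu\varepsilon))$. The last assertion of the theorem follows from Proposition~\ref{prop:constants}.
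\end{proof}

\end{document}
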